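\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\bE{{\mathbb E}}
\def\bF{{\mathbb F}}
\def\bN{{\mathbb N}}
\def\bP{{\mathbb P}}
\def\bR{{\mathbb R}}
\def\cF{{\mathcal F}}
\def\cR{{\mathcal R}}
\def\ONE{{\mathbf 1}}
\def\W{W^{(s_1,s_2)}_p}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\title[The minimax rate under mixed smoothness]
{The minimax rate of density estimation under dominating mixed smoothness: a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Cleanthous, Georgiadis and Porcu state that densities on $\bR^{d_1}\times\bR^{d_2}$ with dominating mixed Sobolev smoothness $(s_1,s_2)$ can be estimated in $L^p$ at the rate belonging to isotropic smoothness $s_1+s_2$, and no faster. We show that their upper bound is false for all smoothness indices and dimensions. One short argument refutes it and proves their lower bound at full strength. We also obtain the true minimax rate for $1\le p<\infty$, apart from a logarithmic gap when $p=1$ and $s_1/d_1=s_2/d_2$.
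\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context}
Suppose that $Z_1,\dots,Z_n$ are independent observations from a probability density function (pdf) $f$, known only to lie in a class $\bF$. The difficulty of recovering $f$ is measured by the minimax risk
\[
\cR_n(\bF):=\inf_{\tilde f}\sup_{f\in\bF}\bE_f\|\tilde f-f\|_p^p,
\]
where $\tilde f$ runs through all estimators. Here $\bF$ consists of the pdf's in the ball of radius $r$ of the mixed Sobolev space $\W(\bR^{d_1}\times\bR^{d_2})$. When $p<2$, they must also be supported in a ball of a given, sufficiently large radius $R$.

Put $S=s_1+s_2$ and $D=d_1+d_2$. Put $r_*=r$ for $p>1$ and $r_*=r-1$ for $p=1$, and assume $r_*>0$. The main result of Cleanthous, Georgiadis and Porcu \cite{CGP} has two halves. Their Theorems 3.2 and 3.4 assert that certain kernel estimators satisfy
\begin{equation}\label{U}\tag{U}
\sup_{f\in\bF}\bE_f\|\hat f_n-f\|_p^p\le Cn^{-pS/(2S+D)}.
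\end{equation}
Their Theorem 3.6 asserts that, with $c>0$ independent of $r$,
\begin{equation}\label{L}\tag{L}
\liminf_{n\to\infty}\big(r_*^{D/S}/n\big)^{-pS/(2S+D)}\,\cR_n(\bF)\ge c.
\end{equation}
\emph{This result cannot be proved as stated, because \eqref{U} is false.} We give a short proof of \eqref{L}, disprove \eqref{U}, and prove a corrected theorem.

\subsection{Literature Review}
Density estimation in $L^p$ on Sobolev-type classes goes back to Bretagnolle and Huber \cite{BH} and to Ibragimov and Khas'minskii \cite{IK,HI}, from whom we take the use of band-limited kernels. Goldenshluger and Lepski \cite{GL} treat anisotropic classes. The proof of \eqref{L} in \cite{CGP} follows their construction.

For quadratic loss, mixed smoothness is known to give univariate rates up to logarithms. See Neumann \cite{N} for white noise, Lin \cite{Lin} for regression and Akakpo \cite{Ak} for densities. Closest to our corrected statement is the work of Ding, Zou, Wang, Shahrampour and Tuo \cite{Ding}, on the unit cube with equal $L^2$-smoothness in all coordinates. In two variables their $L^2$ lower bound has the same order as ours, and their upper bound has a larger power of the logarithm. The form of the rate below is therefore not new at $p=2$. We know of no earlier correction of \cite{CGP}.

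Several devices come from approximation theory, for which we refer to \cite{DTU}. These are Babenko's hyperbolic crosses, the multiplier method of Mityagin and Nikol'skaya for the approximation error, and Telyakovskii's change of the cross when the smoothness is unequal. Separated sets of polynomials with frequencies in a cross underlie Temlyakov's entropy bounds \cite{Tem}, and passing from $L^2$ to $L^1$ by interpolation is standard in that subject. Controlling polynomials by random signs is classical \cite{SZ}. Our testing step is a direct form of the second moment method used in \cite{Tsy,GL}.

\subsection{Our Contribution}
Let
\[
\beta:=\min\Big(\frac{s_1}{d_1},\frac{s_2}{d_2}\Big),\qquad
\gamma:=\frac{\beta}{2\beta+1},\qquad
\nu:=\begin{cases}1,& s_1/d_1=s_2/d_2,\\ 0,&\text{otherwise.}\end{cases}
\]
Section \ref{S2} lists the textbook inequalities that we use, and Section \ref{S3} states the results. The upper bounds are proved in Section \ref{S4} and, independently, the lower bound in Section \ref{S5}. Section \ref{S6} locates the error in \cite{CGP}. In brief:

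$(\alpha)$ Theorem \ref{lower} bounds $\cR_n(\bF)$ below by a multiple of $((\log n)^\nu/n)^{p\gamma}$, for all $1\le p<\infty$.

$(\beta)$ Corollary \ref{cor} deduces \eqref{L}, including its uniformity in $r$, and shows that no estimator satisfies \eqref{U}.

$(\gamma)$ Theorem \ref{upper} gives a kernel estimator that attains the lower bound unless $p=\nu=1$. In that case a power of $\log n$ separates our bounds.

The simplification lies in the test densities. We multiply one even bump by $1+\varepsilon G$, where $G$ is a sine polynomial with random signs. Parity gives total mass one, and a single use of Khintchine's inequality provides the bounds needed for smoothness, positivity and separation. The flat-topped density, the grid of disjoint bumps, the Varshamov--Gilbert code and the imported testing lemma of \cite{CGP} are not needed.

\section{Background}\label{S2}
We write $X\lesssim Y$ if $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. The constant may depend on $p,r,R,s_i,d_i$, on fixed auxiliary functions and on the order of a derivative. It never depends on $n$, on $f$, or on the frequency parameter $T$ below.

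\subsection{Analysis background}
Let
\[
A:=\{\alpha=(\alpha_1,\alpha_2)\in\bN_0^{d_1}\times\bN_0^{d_2}:\ |\alpha_1|\le s_1,\ |\alpha_2|\le s_2\},
\]
where $s_i,d_i\in\bN=\{1,2,\dots\}$.

\begin{definition}
For $1\le p<\infty$ put $\|f\|_{\W}:=\sum_{\alpha\in A}\|\partial^\alpha f\|_p$. Let $\W(r)$ be the set of pdf's of norm at most $r$, and $\W(r,R)$ the subset of those supported in some closed ball of radius $R$. We set $\bF:=\W(r)$ for $p\ge2$ and $\bF:=\W(r,R)$ for $p<2$.
\end{definition}

We use $\br{z}:=(1+|z|^2)^{1/2}$, $Q:=[0,1]^D$ and $\cF g(\zeta):=\int g(z)e^{-iz\cdot\zeta}dz$.

\smallskip\noindent\emph{Morrey's inequality} \cite[Theorem 4.12]{AF}. For $q>D$ and smooth $g$,
\[
\|g\|_{L^\infty(Q)}\le C(q,D)\sum_{|\mu|\le1}\|\partial^\mu g\|_{L^q(Q)}.
\]

\noindent\emph{Marcinkiewicz's multiplier theorem} \cite[Section 6.2]{Gr}. Let $1<p<\infty$. If $m\in C^\infty(\bR^D)$ and $|\zeta^\mu\partial^\mu m(\zeta)|\le H$ for all $\zeta$ and all $|\mu|\le D$, then
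\[
\|\cF^{-1}(m\cF g)\|_p\le C(p,D)H\|g\|_p.
\]
This theorem is used only for the upper bound.

\subsection{Statistics background}\ \par
$(\alpha)$ \emph{Rosenthal's inequality} \cite{Ro}. For $q\ge2$ and independent centered $Y_i$,
\[
\bE\Big|\sum_i Y_i\Big|^q\le C(q)\Big(\sum_i\bE|Y_i|^q+\Big(\sum_i\bE Y_i^2\Big)^{q/2}\Big).
\]

$(\beta)$ \emph{Khintchine's inequality}, a special case of $(\alpha)$. For $q\ge2$, real $a_k$ and independent uniform signs $\omega_k$, we have $\bE|\sum_k\omega_ka_k|^q\le C(q)(\sum_ka_k^2)^{q/2}$.

$(\gamma)$ \emph{Hoeffding's inequality} \cite{Ho}. At most $2^Me^{-M/8}$ points of $\{-1,1\}^M$ differ from a given point in fewer than $M/4$ coordinates.

\section{Results}\label{S3}
Exchanging the two groups of variables if necessary, we assume that $\beta=s_1/d_1$.

\subsection{Motivation}
There is a quick reason to doubt \eqref{U}. Suppose that $f=f_1\otimes f_2$ with $f_2$ smooth and known. Estimating $f$ then amounts to estimating $f_1\in W^{s_1}_p(\bR^{d_1})$, a problem with rate $n^{-\gamma}$ however large $s_2$ may be.

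The exact rate comes from counting frequencies. The mixed norm gives the frequency $\zeta=(\xi,\eta)\in\bR^{d_1}\times\bR^{d_2}$ the weight
\[
w(\zeta):=\br\xi^{s_1}\br\eta^{s_2},
\]
and the hyperbolic cross $\{w\le T\}$ has volume of order
\[
V(T):=T^{1/\beta}(\log T)^\nu,\qquad T\ge2.
\]
Discarding the frequencies outside the cross should cost $1/T$, and estimating those inside should cost $(V(T)/n)^{1/2}$. Since $1/\gamma=2+1/\beta$, these balance at
\begin{equation}\label{Tn}
T_n:=\big(n/(\log n)^\nu\big)^\gamma,\qquad\text{for which}\qquad T_n^2\,V(T_n)\asymp n.
\end{equation}

\subsection{Kernel density estimators on a hyperbolic cross}
Put
\[
t:=(\beta d_2+s_2)/2,\qquad u(\zeta):=\br\xi^{s_1}\br\eta^{t}.
\]
If $\nu=0$ then $\beta d_2<t<s_2$, and if $\nu=1$ then $\beta d_2=t=s_2$. In both cases $u\le w$. Fix a smooth $\varphi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

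\begin{definition}
For $T\ge2$ let $\Phi:=\varphi(u/T)$, $K:=\cF^{-1}\Phi$ and
\[
\hat f_{n,T}(z):=\frac1n\sum_{i=1}^nK(z-Z_i).
\]
\end{definition}
Since $\Phi$ is real, even, smooth and compactly supported, $K$ is a real Schwartz function.

\subsection{Upper bounds}
The following statement replaces \eqref{U}.

\begin{theorem}\label{upper}
Let $1\le p<\infty$ and $r,R>0$, and let $n$ be sufficiently large.

(i) If $p>1$ or $\nu=0$, then
\[
\sup_{f\in\bF}\bE_f\|\hat f_{n,T_n}-f\|_p^p\lesssim\Big(\frac{(\log n)^\nu}{n}\Big)^{p\gamma}.
\]

(ii) If $p=\nu=1$ and $T=(n\log n)^\gamma$, then
\[
\sup_{f\in\bF}\bE_f\|\hat f_{n,T}-f\|_1\lesssim n^{-\gamma}(\log n)^{1-\gamma}.
\]
\end{theorem}

\subsection{Minimax density estimation}

\begin{theorem}\label{lower}
Let $1\le p<\infty$ and $r_*>0$. There are $R_0,c>0$, depending only on $p,r,s_i,d_i$, such that for $R\ge R_0$ and all sufficiently large $n$,
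\[
\cR_n\big(\W(r)\big)\ge\cR_n\big(\W(r,R)\big)\ge c\Big(\frac{(\log n)^\nu}{n}\Big)^{p\gamma}.
\]
\end{theorem}

Under these hypotheses, unless $p=\nu=1$, the two theorems give
\[
\cR_n(\bF)\asymp
\begin{cases}
n^{-p\beta/(2\beta+1)},& s_1/d_1\ne s_2/d_2,\\[2pt]
(n/\log n)^{-p\beta/(2\beta+1)},& s_1/d_1=s_2/d_2.
\end{cases}
\]

\begin{corollary}\label{cor}
Let $1\le p<\infty$, $r_*>0$ and $R\ge R_0$. Then
\[
\lim_{n\to\infty}n^{pS/(2S+D)}\,\cR_n(\bF)=\infty.
\]
Hence \eqref{L} holds with $c=1$, whatever the radius $r$, and \eqref{U} fails for every sequence of estimators.
\end{corollary}

\begin{proof}
The ratio $S/D$ is an average of $s_1/d_1$ and $s_2/d_2$ with positive weights. If $\nu=0$, then $S/D>\beta$, so $S/(2S+D)>\gamma$. If $\nu=1$, then $S/(2S+D)=\gamma$ and the factor $(\log n)^{p\gamma}$ diverges. In both cases the limit follows from Theorem \ref{lower}.
\end{proof}

\subsection{Comparison with other smoothness spaces}
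The anisotropic exponent from \cite{GL}, the exponent $\gamma$, and the isotropic exponent for smoothness $S$ satisfy
\[
\frac1{2+d_1/s_1+d_2/s_2}<\frac1{2+\max(d_1/s_1,d_2/s_2)}\le\frac1{2+D/S}.
\]
Mixed derivatives therefore do help: they replace a sum by a maximum. For the example in \cite{CGP}, with $d_1=d_2=1$ and smoothness indices $1$ and $4$, the three numbers are $4/13$, $1/3$ and $5/12$.

\section{Proofs of the upper bounds}\label{S4}
Write $\hat f_{n,T}-f=(K*f-f)+\Delta$, where $\Delta:=\hat f_{n,T}-K*f$ is centered.

For a multi-index $\mu=(\mu_1,\mu_2)$ put $\lambda_\mu:=\br\xi^{-|\mu_1|}\br\eta^{-|\mu_2|}$. Every function of the form $v=\br\xi^a\br\eta^b$ satisfies $|\partial^\mu v|\lesssim v\lambda_\mu$. The derivatives of $\varphi$ vanish outside $[1,2]$, so the chain rule gives, uniformly in $T$,
\begin{equation}\label{Phi}
|\partial^\mu\Phi|\lesssim\lambda_\mu\le1.
\end{equation}

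\subsection{Estimation of the bias}
We claim that
\begin{equation}\label{bias}
\|K*f-f\|_p\lesssim\|f\|_{\W}\times
\begin{cases}T^{-1},&1<p<\infty,\\ T^{-1}(\log T)^\nu,&p=1.\end{cases}
\end{equation}
By the multinomial theorem, $w^2=\sum_{\alpha\in A}c_\alpha\zeta^{2\alpha}$ for some constants $c_\alpha$. Set $m_\alpha:=c_\alpha(1-\Phi)(-i\zeta)^\alpha w^{-2}$. Then $1-\Phi=\sum_{\alpha\in A} m_\alpha\,(i\zeta)^\alpha$, that is,
\[
f-K*f=\sum_{\alpha\in A}\cF^{-1}\big(m_\alpha\,\cF\partial^\alpha f\big).
\]
For $\alpha\in A$ we have $|\partial^\mu\zeta^\alpha|\lesssim w\lambda_\mu$. Leibniz's rule, \eqref{Phi} and $w\ge u$ thus yield
\begin{equation}\label{symbol}
|\partial^\mu m_\alpha|\lesssim w^{-1}\lambda_\mu\ONE_{\{u\ge T\}}\le T^{-1}\lambda_\mu.
\end{equation}
As $|\zeta^\mu|\lambda_\mu\le1$, Marcinkiewicz's theorem proves \eqref{bias} for $p>1$.

For $p=1$ it suffices, by Young's inequality, to bound $\|\cF^{-1}m_\alpha\|_1$. The function $\chi(x):=\varphi(x)-\varphi(2x)$ is supported in $[1/2,2]$, and $\sum_{j\ge0}\chi(2^{-j}x)=1$ for $x\ge1$. So $m_\alpha=\sum_{j,k\ge0}m_{jk}$, where
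\[
m_{jk}:=m_\alpha\,\chi(2^{-j}\br\xi)\,\chi(2^{-k}\br\eta).
\]
The function $m_{jk}(2^j\xi,2^k\eta)$ is supported in $\{|\xi|,|\eta|\le2\}$. By \eqref{symbol}, it and each of its derivatives are $\lesssim2^{-js_1-ks_2}$, uniformly in $j$ and $k$. Integration by parts bounds its inverse Fourier transform by $C2^{-js_1-ks_2}\br z^{-2D}$. Dilating a multiplier does not change the $L^1$-norm of its inverse transform, so $\|\cF^{-1}m_{jk}\|_1\lesssim2^{-js_1-ks_2}$. Moreover $m_{jk}=0$ unless $2^{(j+1)s_1+(k+1)t}\ge T$. Summing first over $j$, we find
\[
\|\cF^{-1}m_\alpha\|_1\lesssim\sum_{k\ge0}2^{-ks_2}\min(1,2^{kt}/T).
\]
This is $\lesssim T^{-1}$ if $t<s_2$ and $\lesssim T^{-1}\log T$ if $t=s_2$, which proves \eqref{bias}.

\subsection{Estimation of the stochastic term}
We claim that, for $f\in\bF$ and $V:=V(T)\le n$,
\begin{equation}\label{stoch}
\bE_f\|\Delta\|_p^p\lesssim(V/n)^{p/2}.
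\end{equation}
The support of $\Phi$ lies in $\{u\le2T\}$. Integrating first in $\xi$ gives
\[
|\{u\le2T\}|\lesssim T^{1/\beta}\int_{\br\eta^t\le2T}\br\eta^{-t/\beta}\,d\eta\lesssim V,
\]
because $t/\beta>d_2$ if $\nu=0$ and $t/\beta=d_2$ if $\nu=1$. Fourier inversion, Plancherel's theorem and \eqref{Phi} now give
\begin{equation}\label{K}
\|K\|_\infty\lesssim V,\qquad
\int\br z^{2D}K(z)^2\,dz\lesssim\sum_{|\mu|\le D}\|\partial^\mu\Phi\|_2^2\lesssim V.
\end{equation}

\emph{The case $p\ge2$.} Rosenthal's inequality at a point $z$ gives
\[
\bE_f|\Delta(z)|^p\lesssim n^{1-p}(|K|^p*f)(z)+n^{-p/2}\big((K^2*f)(z)\big)^{p/2}.
\]
We have $\|K\|_p^p\le\|K\|_\infty^{p-2}\|K\|_2^2\lesssim V^{p-1}$ and $\|f\|_{p/2}\le\max(\|f\|_1,\|f\|_p)\lesssim1$. Integrating in $z$ and using Young's inequality, we get
\[
\bE_f\|\Delta\|_p^p\lesssim(V/n)^{p-1}+(V/n)^{p/2}\le2(V/n)^{p/2}.
\]

\emph{The case $p<2$.} Let $f$ be supported in the ball of radius $R$ about $z_0$. Since $\br\cdot^{-D}\in L^{2p/(2-p)}$, H\"older's inequality gives $\|\Delta\|_p\lesssim\|\br{\cdot-z_0}^D\Delta\|_2$. Also $\br{z-z_0}\le(1+R)\br{z-y}$ for $y$ in the support of $f$. By \eqref{K},
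\[
\bE_f\|\Delta\|_p^2\lesssim\frac1n\iint\br{z-z_0}^{2D}K(z-y)^2f(y)\,dy\,dz\lesssim\frac Vn.
\]
Jensen's inequality now yields \eqref{stoch}.

\subsection{Proof of Theorem \ref{upper}}
In case (i), $V(T_n)/n\asymp T_n^{-2}$ by \eqref{Tn}, so \eqref{bias} and \eqref{stoch} bound the risk by a multiple of $T_n^{-p}$. In case (ii), $T^2V(T)\asymp n(\log n)^2$, so they bound it by a multiple of $T^{-1}\log n$. \qed

\section{Proof of the lower bound}\label{S5}
We prove Theorem \ref{lower}. Let $n$ be large and $T:=T_n$.

\medskip
\emph{Step 1. The frequencies.} Put
\[
\Gamma:=\{k=(k_1,k_2)\in\bN^{d_1}\times\bN^{d_2}:\ |k_1|_\infty^{s_1}|k_2|_\infty^{s_2}\le T\},\qquad M:=|\Gamma|.
\]
For each integer $1\le j\le T^{1/s_2}$, at least $j^{d_2-1}$ vectors $k_2$ have $|k_2|_\infty=j$. Each of them admits $\lfloor(Tj^{-s_2})^{1/s_1}\rfloor^{d_1}$ vectors $k_1$. Therefore
\begin{equation}\label{M}
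M\ge2^{-d_1}T^{1/\beta}\sum_{1\le j\le T^{1/s_2}}j^{d_2-1-s_2/\beta}\gtrsim V(T)\asymp n/T^2.
\end{equation}
Indeed, the sum is always at least $1$, and it is the harmonic sum when $\nu=1$. In particular $M\to\infty$.

\medskip
\emph{Step 2. The signs.} For $\omega\in\{-1,1\}^\Gamma$ let
\[
G_\omega(z):=\sqrt{2/M}\,\sum_{k\in\Gamma}\omega_k\sin(2\pi k\cdot z).
\]
The functions $\sqrt2\sin(2\pi k\cdot z)$, $k\in\Gamma$, are orthonormal in $L^2(Q)$, so $\|G_\omega\|_{L^2(Q)}=1$.

Fix $q:=\max(p,2D)$, so that $q\ge4$ and $q>D$. For $k\in\Gamma$ and $\alpha\in A$ we have $k^\alpha\le T$. Khintchine's inequality, applied at each $z$ and integrated over $Q$, shows that the average over $\omega$ of
\[
\|G_\omega\|_{L^q(Q)}^q+T^{-q}\sum_{\alpha\in A}\|\partial^\alpha G_\omega\|_{L^q(Q)}^q
\]
is bounded independently of $n$. By Markov's inequality there are a constant $B$ and a set $\Omega$ of at least $2^{M-1}$ sign vectors such that
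\begin{equation}\label{good}
\|G_\omega\|_{L^q(Q)}\le B,\qquad\|\partial^\alpha G_\omega\|_{L^q(Q)}\le BT\qquad(\omega\in\Omega,\ \alpha\in A).
\end{equation}

\medskip
\emph{Step 3. The densities.} Fix a smooth even pdf $\psi$ that is positive on the open unit ball and zero elsewhere. Let $f_0:=R_0^{-D}\psi(\cdot/R_0)$. Since
\[
\|\partial^\alpha f_0\|_p=R_0^{-|\alpha|-D(1-1/p)}\|\partial^\alpha\psi\|_p,
\]
the norm $\|f_0\|_{\W}$ tends to $r-r_*$ as $R_0\to\infty$. Fix $R_0>\sqrt D$ with $\|f_0\|_{\W}<r$. Then $b:=\min_Qf_0>0$. For a small constant $a>0$, define
\[
f_\omega:=f_0\Big(1+\frac aT\,G_\omega\Big),\qquad\omega\in\Omega.
\]
As $f_0$ is even and $G_\omega$ is odd, $\int f_\omega=1$.

The polynomial $G_\omega$ is $\mathbb Z^D$-periodic, and a fixed number of integer translates of $Q$ cover the support of $f_0$. Leibniz's rule, \eqref{good} and $p\le q$ therefore give $\|f_0G_\omega\|_{\W}\lesssim T$. The set $A$ contains every multi-index of length at most one, so Morrey's inequality and \eqref{good} give $\|G_\omega\|_\infty\lesssim T$. Hence, if $a$ is small enough, independently of $n$, every $f_\omega$ is nonnegative and belongs to $\W(r,R_0)$.

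Periodicity also gives $\int f_0G_\omega^2\lesssim1$. The likelihood ratio $L_\omega:=d\bP_{f_\omega}/d\bP_{f_0}$ of the sample thus satisfies
\begin{equation}\label{chi}
\bE_{f_0}L_\omega^2=\Big(1+\frac{a^2}{T^2}\int f_0G_\omega^2\Big)^n\le e^{Ca^2n/T^2}\le e^{M/16}.
\end{equation}
The last inequality holds by \eqref{M} after decreasing $a$ once more. From now on $a$ is fixed.

\medskip
\emph{Step 4. Separation.} Let $\omega,\omega'\in\Omega$ differ in at least $M/4$ coordinates, and put $g:=G_\omega-G_{\omega'}$. Orthonormality, H\"older's inequality and \eqref{good} give
\[
1\le\|g\|_{L^2(Q)}^3\le\|g\|_{L^1(Q)}\|g\|_{L^4(Q)}^2\le4B^2\|g\|_{L^p(Q)}.
\]
Consequently $\|f_\omega-f_{\omega'}\|_p\ge2\rho$, where $\rho:=ab/(8B^2T)$.

\medskip
\emph{Step 5. Testing.} Let $\tilde f$ be any estimator, and consider the events $E_\omega:=\{\|\tilde f-f_\omega\|_p<\rho\}$, $\omega\in\Omega$. By Step 4, if $E_\omega$ and $E_{\omega'}$ both occur, then $\omega$ and $\omega'$ differ in fewer than $M/4$ coordinates. Hoeffding's inequality thus gives, for every sample,
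\[
\sum_{\omega\in\Omega}\ONE_{E_\omega}\le2^Me^{-M/8}.
\]
Take expectations under $f_0$. Since $|\Omega|\ge2^{M-1}$, some $\omega\in\Omega$ has $\bP_{f_0}(E_\omega)\le2e^{-M/8}$. For this $\omega$, the Cauchy--Schwarz inequality and \eqref{chi} yield
\[
\bP_{f_\omega}(E_\omega)^2\le\bP_{f_0}(E_\omega)\,\bE_{f_0}L_\omega^2\le2e^{-M/16}\le\tfrac14
\]
as soon as $M\ge34$. Therefore
\[
\bE_{f_\omega}\|\tilde f-f_\omega\|_p^p\ge\frac{\rho^p}2=\frac12\Big(\frac{ab}{8B^2}\Big)^p\Big(\frac{(\log n)^\nu}{n}\Big)^{p\gamma}.
\]
Since $f_\omega\in\W(r,R)$ for every $R\ge R_0$, the theorem follows. \qed

\section{Final remarks}\label{S6}

\subsection{The error in the earlier argument}
In \cite[Section 4.1]{CGP}, the two-block Taylor formula (2.4) of that paper is integrated against the kernel, and the first three of its four sums are discarded by appeal to vanishing moments. The second and third sums contain integral remainders that depend on the variable of integration. They are not polynomials in that variable, so the moment conditions do not remove them. The bias bound of order $h^{s_1+s_2}$ in \cite[(4.41)]{CGP} rests on this step.

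The assertion \eqref{U} is not vacuous, since the kernel class of \cite{CGP} is nonempty. It contains the $D$-fold tensor power of any bounded, compactly supported univariate kernel with integral one and vanishing moments of orders $1,\dots,S$.

\subsection{What is not settled here}
For $p=1$ and $s_1/d_1=s_2/d_2$, with $r>1$ and $R\ge R_0$, we have proved only
\[
n^{-\gamma}(\log n)^{\gamma}\lesssim\cR_n(\bF)\lesssim n^{-\gamma}(\log n)^{1-\gamma}.
\]
This suffices to prove \eqref{L} and refute \eqref{U}, but it leaves the power of the logarithm open. The entropy numbers of mixed classes are known to acquire an extra logarithmic factor at this endpoint (see \cite{MT}), so the lower bound may not be sharp there. We have also not treated the supplementary statements \cite[Theorems 3.8 and 3.9]{CGP} on densities with unbounded support for $p<2$.

\end{document}
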